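# Kernel-based policy evaluation reduces to Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the value function of a $\gamma$-discounted Markov reward process from $n$ stationary transitions. The value function lies in a reproducing kernel Hilbert space, and the transition operator is arbitrary. Past work shows that the $L^2$-error has the same order as in regression with noise level $\sigma H$, where $\sigma^2$ measures the variance of the Bellman residual and $H=(1-\gamma)^{-1}$. We show that this correspondence holds for the statistical experiments themselves. A polynomial-time randomized map turns the transitions, up to vanishing total variation error, into an observation of the value function in Gaussian white noise of level $(1+o(1))\sigma H/\sqrt n$. A reduction in the opposite direction shows that this level is exact. Every decision problem with bounded loss is thereby reduced to its white noise counterpart. In particular, we obtain optimal pointwise errors, along with exact minimax constants in the sup-norm and the $L^2$-norm. The main step is a result on linear instrumental variable equations in dimension as large as $n^{1-\delta}$: their solution has an estimate that is Gaussian in total variation, with a known covariance close to the classical asymptotic one.

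## 1 Introduction

Many reinforcement learning methods rely on policy evaluation, the problem of estimating the value function of a Markov reward process (MRP) from observed transitions. On a large state space the problem is non-parametric, and reproducing kernel Hilbert spaces (RKHSs) give a standard way to impose structure on it.

Policy evaluation differs from regression in that the value function is never observed, even with noise. It is defined through the Bellman equation, which involves the unknown transition operator. Unless one imposes smoothness on the dynamics, this operator cannot be estimated. Nonetheless, Duan, Wang and Wainwright [7] proved that a kernel least-squares temporal difference (LSTD) estimate obeys the critical inequality of kernel ridge regression, with the noise level multiplied by the effective horizon $H$. Their bound places no condition on the transition operator.

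Their argument uses the fact that the Bellman operator is a contraction in $L^2$ of the stationary distribution, and it is tied to that norm. It leaves open whether unknown dynamics make other tasks harder. Such tasks include estimating the value of one state, controlling the error uniformly, adapting to unknown smoothness, and testing.

The main goal of this paper is to settle these questions together. We show that in the worst case over the dynamics, the only first-order difference between policy evaluation and Gaussian regression is the factor $H$ in the noise level.

### 1.1 Related work and our contributions

**Related work:** Farahmand et al. [8] derived non-parametric rates for regularized policy evaluation. The paper [7], which is our starting point, gave $L^2$-bounds with explicit dependence on the horizon, and lower bounds for two families of kernels that match up to constant factors. It lists pointwise and sup-norm guarantees as open problems. Duan and Wainwright [6] extended the $L^2$-theory to a single trajectory. Chen and Qi [4] obtained optimal sup-norm rates, including off-policy, assuming a bounded transition density and conditions on a sieve.

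For linear features, LSTD is an instrumental variable (IV) method [1]. Berry–Esseen bounds over convex sets are known for temporal difference learning [3, 22]. Lin et al. [14] show that plug-in Z-estimates of a scalar functional generally need $n\gg d^2$ to be asymptotically normal in dimension $d$, and that the jackknife needs only $n\gg d^{3/2}$. Higher-order bias corrections [12, 18] go further for scalar functionals, and our repeated use of fresh data to remove bias is in their spirit. Our problem requires more, namely control of the law of the entire vector in total variation.

The equivalence of regression and white noise is due to Brown and Low [2]. It has been extended to non-Gaussian noise [10], multivariate random design [17] and additive models [11]. In these models the unknown function enters the mean of the response directly, and no unknown operator has to be inverted. One of our auxiliary lemmas uses nearly positive signed kernels, an idea developed by Lou, Bresler and Pananjady [15].

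**Our contributions:** Theorem 1 converts transitions into white noise of level $(1+o(1))\sigma H/\sqrt n$. It covers both independent transitions and a single mixing trajectory. It applies to every kernel with bounded eigenfunctions and eigenvalues $O(j^{-2\alpha})$ for some $\alpha>1/2$, which is the full range of polynomial decay treated in [7]. Theorem 3 is the converse. Together they yield, to our knowledge, the first exact minimax constants for non-parametric policy evaluation with unrestricted dynamics.

The technical core is Theorem 2, on $d$-dimensional linear IV equations. To reach every $\alpha>1/2$, we must allow $d$ to be nearly as large as $n$. A preconditioned iteration removes the bias in this regime. However, its covariance still depends on the unknown matrix, by a relative amount of order $d/n$ in each of $d$ directions. The resulting total variation bound is useless once $d\gg n^{2/3}$. We cancel this dependence without estimating it, by passing artificial noise through the unknown matrix with the help of fresh data.

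### 1.2 Paper organization and notation

Section 2 sets up the problem, and Section 3 states the results and their consequences. Section 4 contains the proofs, with auxiliary lemmas proved in the appendices. Section 5 discusses limitations.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_\mu$ for the $L^2(\mu)$-norm. Total variation distance is $d_{\rm TV}$. The letter $Z$, with or without subscripts, denotes a standard Gaussian variable or vector independent of everything defined before it. Constants $C$ may change from line to line.

## 2 Background and problem set-up

### 2.1 Problem formulation

An MRP on a standard Borel space $\mathcal X$ is specified by a discount factor $\gamma\in(0,1)$ and the conditional law of the reward and next state $(R,X')$ given the state $X$. We write $P$ for the transition kernel and $\mu$ for a stationary distribution. The value function is $V^*(x)=\mathbb E[\sum_{t\ge0}\gamma^tR_t\mid X_0=x]$. By the Bellman equation, the residual

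$$\varepsilon:=R+\gamma V^*(X')-V^*(X)\tag{1}$$

satisfies $\mathbb E[\varepsilon\mid X]=0$.

We observe $n$ transitions $(X_i,R_i,X_i')$ with $X_i\sim\mu$. In the *i.i.d. model* they are independent. In the *path model* they are consecutive steps of one stationary trajectory, and we assume that for some $t_{\rm mix}\ge1$,

$$\int d_{\rm TV}\big(P^t(x,\cdot),\mu\big)\,\mu(dx)\le e^{1-t/t_{\rm mix}}\qquad\text{for all }t\ge1.\tag{2}$$

The paper [7] uses the i.i.d. model with a known reward $R=r(X)$, and it bounds the Hilbert norm of $V^*-r$. This formulation is included, since $V^*-r$ is the value function for the rewards $\gamma r(X')$ and has the same residual.

### 2.2 Kernels and the white noise model

Let $\nu$ be a known finite measure on $\mathcal X$. Consider a kernel $\mathcal K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $\phi_j$ are orthonormal in $L^2(\nu)$. Its RKHS $\mathbb H$ consists of the functions $V=\sum_jv_j\phi_j$ with $\|V\|_{\mathbb H}^2=\sum_jv_j^2/\lambda_j<\infty$. We assume that

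$$\sup_x\sum_j\lambda_j^\beta\phi_j^2(x)\le\kappa^2\qquad\text{for some }\beta\in(0,1).\tag{3}$$

With $\beta=1$, this condition would say that the kernel is bounded. If the eigenfunctions are uniformly bounded and $\lambda_j=O(j^{-2\alpha})$, then (3) holds for every $\beta>1/(2\alpha)$. In particular, it holds for every Sobolev RKHS on a torus of any dimension.

The *white noise model* $\mathsf W(V,s)$ is the law of the sequence

$$Y_j=v_j+sZ_j,\qquad j=1,2,\dots\tag{4}$$

This is the sequence form of observing $V$ in Gaussian white noise of level $s$ on $L^2(\nu)$.

For given parameters $D\ge1$, $M>0$ and $B\ge\sigma>0$, let $\mathfrak M$ be the family of all MRPs with

$$\nu\le\mu\le D\nu,\qquad\|V^*\|_{\mathbb H}\le M,\qquad\mathbb E[\varepsilon^2\mid X]\le\sigma^2,\qquad|\varepsilon|\le B,\tag{5}$$

and which also satisfy (2) in the path model. If $\mu$ is known, we take $\nu=\mu$. The transitions need not have densities or depend continuously on the state, and the law of $\varepsilon$ may vary arbitrarily with $X$.

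## 3 Main results

Throughout, we set $c:=(1-\beta)/400$ and assume that

$$n\ge n_0(\beta)\qquad\text{and}\qquad\max\big\{H,\ \kappa,\ D,\ M/\sigma,\ B/\sigma,\ t_{\rm mix}\big\}\le n^c,\tag{6}$$

where $n_0(\beta)$ is sufficiently large. In the i.i.d. model, $t_{\rm mix}$ is omitted. We have not tried to optimize $c$.

### 3.1 A non-asymptotic reduction

**Theorem 1 (From transitions to white noise).** *Assume (3) and (6). In either observation model, there is a randomized map from the data to a sequence $Y$ such that for every MRP in $\mathfrak M$,*

$$d_{\rm TV}\big(\mathrm{Law}(Y),\ \mathsf W(V^*,s_+)\big)\le n^{-c},\qquad\text{where}\quad s_+^2:=(1+n^{-c})\frac{\sigma^2H^2}{n}.\tag{7}$$

The map uses the kernel and the parameters $(\beta,\gamma,\sigma,B,D,t_{\rm mix})$. It uses no further information about $V^*$. Only the first $d\le n$ coordinates of $Y$ depend on the data. They take polynomially many arithmetic operations, evaluations of the eigenfunctions, and draws from explicit univariate laws.

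Theorem 1 follows from a finite-dimensional result that retains the covariance of the particular instance. Suppose that we observe $n$ i.i.d. pairs

$$A_i=\frac1k\sum_{j=1}^kz_{ij}w_{ij}^\top,\qquad b_i=\frac1k\sum_{j=1}^kz_{ij}y_{ij},\tag{8}$$

built from instruments $z_{ij}\in\mathbb R^d$, regressors $w_{ij}\in\mathbb R^d$ and responses $y_{ij}\in\mathbb R$. The $k$ terms of one observation may be arbitrarily dependent. Assume that $A:=\mathbb EA_i$ is invertible, and define

$$\theta^*:=A^{-1}\mathbb Eb_i,\qquad\zeta_i:=b_i-A_i\theta^*,\qquad\Omega^*:=A^{-1}\mathbb E[\zeta_i\zeta_i^\top]A^{-\top}.$$

In fixed dimension, $\Omega^*$ is the asymptotic covariance of the IV estimate. We assume that for known $\tau,L\ge1$ and $B>0$, we have $\|A^{-1}\|\le\tau$, and that every term satisfies

$$\mathbb Ezz^\top\preceq I,\qquad\mathbb Eww^\top\preceq I,\qquad|z|,|w|\le L,\qquad|y-w^\top\theta^*|\le B.\tag{9}$$

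**Theorem 2 (Gaussian estimates for linear equations).** *For any $\delta\in(0,1)$ and $K\ge1$, there is a constant $C=C(\delta,K)$ with the following property. Suppose that $n\ge\max\{C,d,k\}$ and $\tau^2L^2\le n^{1-\delta}$. Then a polynomial-time randomized procedure returns a pair $(\widetilde\theta,\widehat\Omega)$ such that*

$$d_{\rm TV}\Big(\mathrm{Law}\big(\widetilde\theta,\widehat\Omega\big),\ \mathrm{Law}\big(\theta^*+n^{-1/2}\widehat\Omega^{1/2}Z,\ \widehat\Omega\big)\Big)\le n^{-K},\tag{10a}$$

*and with probability at least $1-n^{-K}$,*

$$\Omega^*\preceq\widehat\Omega\preceq\Omega^*+Cn^{-\delta/8}\tau^2B^2I.\tag{10b}$$

When $L^2\asymp d$ and $\tau\asymp1$, the requirement is $d\lesssim n^{1-\delta}$. Any confidence set calibrated for the law $N(\theta^*,\widehat\Omega/n)$, whatever its shape, then has coverage error at most $n^{-K}$. The theorem applies directly to the projected fixed point of linear LSTD, and in that case it requires neither realizability nor on-policy sampling.

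### 3.2 Some corollaries

Any procedure for the model (4) can be applied to the output of Theorem 1, and the probability of each event changes by at most $n^{-c}$. Guarantees in probability for adaptive estimators, tests and confidence bands (see the book [9]) therefore carry over to policy evaluation. We give two explicit consequences.

#### 3.2.1 Pointwise error for a general kernel

Define

$$\omega_n^2(x):=\sum_j\phi_j^2(x)\min\Big\{M^2\lambda_j,\ \frac{\sigma^2H^2}{n}\Big\}.\tag{11}$$

**Corollary 1.** *Let $\widehat V=\sum Y_j\phi_j$, where the sum is over those $j$ with $M^2\lambda_j\ge\sigma^2H^2/n$. Under the conditions of Theorem 1, for every state $x$ and every $t>0$,*

$$\mathbb P\big(|\widehat V(x)-V^*(x)|>(1+2t)\,\omega_n(x)\big)\le2e^{-t^2/2}+n^{-c}.$$

*Proof.* Under $\mathsf W(V^*,s_+)$, the variable $\widehat V(x)$ is Gaussian with variance at most $2\omega_n^2(x)$. By the Cauchy–Schwarz inequality, the omitted terms contribute a bias of at most $\omega_n(x)$. ∎

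#### 3.2.2 Exact constants

Let $\nu$ be Lebesgue measure on $[0,1]$. Fix $\gamma$ and $\sigma$, and take $D=1$, $B=\sigma\log n$ and $t_{\rm mix}=\log n$. Consider two classes of value functions, each with the added constraint $|\int V|\le1$.

**(a)** The Hölder class $|V(x)-V(x')|\le L_0|x-x'|^\alpha$ with $\alpha\in(\frac12,1]$. The error is measured in the sup-norm, and we set

$$e_n:=L_0^{\frac1{2\alpha+1}}\Big(\frac{\alpha+1}{2\alpha^2}\cdot\frac{\sigma^2H^2\log n}{n}\Big)^{\frac\alpha{2\alpha+1}}.$$

**(b)** The periodic Sobolev class $\int(V^{(\alpha)})^2\le L_0^2$ with integer $\alpha\ge1$. The error is measured in the $L^2$-norm, and we set

$$e_n^2:=\big(L_0^2(2\alpha+1)\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{\pi(\alpha+1)}\cdot\frac{\sigma^2H^2}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Corollary 2.** *In either case, for every $t>1$ there is an estimator whose error is at most $te_n$ with probability tending to one, uniformly over the MRPs in $\mathfrak M$ with value function in the class.*

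*Proof.* Class (a) lies in a fixed ball of the RKHS with the cosine basis and $\lambda_j=j^{-2\alpha'}$, for any $\alpha'\in(\frac12,\alpha)$. Class (b) lies in a fixed ball for the trigonometric basis with $\lambda_j=j^{-2}$. Hence (3) holds, and (6) holds for large $n$.

We use the following known results on white noise of level $(1+o(1))\sigma H/\sqrt n$. For each bounded, continuous and non-decreasing $\chi$ with $\chi(0)=0$,

$$\inf_{\widehat V}\sup_V\ \mathbb E\,\chi\big(\mathrm{error}/e_n\big)\longrightarrow\chi(1).\tag{12}$$

This is due to Korostelev [13] and Donoho [5] in case (a), and to Pinsker [16] and Tsybakov [21] in case (b). The constraint on $\int V$ has no effect, since the least favorable functions tend to zero. Take $\chi=0$ on $[0,1]$ and $\chi=1$ on $[t,\infty)$, and apply Theorem 1. ∎

### 3.3 Minimax lower bounds

We now show that the noise level in Theorem 1 cannot be lowered. Set $p:=0$ in the i.i.d. model and $p:=1/t_{\rm mix}$ in the path model.

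**Theorem 3 (From white noise to transitions).** *Assume (3) and (6). Suppose that $\nu$ is a probability measure and $B\ge\sigma\log n$, and let*

$$s_-^2:=\frac{\sigma^2H^2}{n\,(1+n^{-c})(1+4pH^2)}.$$

*For each $V$ with $\|V\|_{\mathbb H}\le M$, there is an MRP $\mathscr I_V\in\mathfrak M$ with value function $V$. Moreover, a single randomized map sends $\mathsf W(V,s_-)$ to within total variation distance $n^{-c}$ of the law of the data under $\mathscr I_V$, for every such $V$.*

We have $s_+/s_-\to1$ in the i.i.d. model, and also in the path model when $t_{\rm mix}/H^2\to\infty$.

Let $\Theta$ be any subset of the ball $\{\|V\|_{\mathbb H}\le M\}$, and fix any loss with values in $[0,1]$ that depends on the value function and a decision. Let $\mathfrak r_n$ be the minimax risk of randomized rules over the MRPs in $\mathfrak M$ with $V^*\in\Theta$. Let $\mathfrak w(s)$ be the minimax risk over $\Theta$ in white noise of level $s$. Composing decision rules with the two maps gives the following.

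**Corollary 3 (All decision problems).** *Under the conditions of Theorem 3,*

$$\mathfrak w(s_-)-n^{-c}\ \le\ \mathfrak r_n\ \le\ \mathfrak w(s_+)+n^{-c}.\tag{13}$$

**Sharpness of the corollaries:** Let $t<1$, and apply (12) and (13) with $\chi=0$ on $[0,t]$ and $\chi=1$ on $[1,\infty)$. It follows that in the worst case, every estimator has error above $te_n$ with probability tending to one. Thus the constants in Corollary 2 are exact.

For Corollary 1, consider the i.i.d. model and the function $f$ with coefficients $\phi_j(x)\min\{M^2\lambda_j,\sigma^2H^2/n\}/(2\omega_n(x))$. It satisfies $\|f\|_{\mathbb H}\le M$, $\|f\|_\nu\le s_-$ and $f(x)=\omega_n(x)/2$. Any test between $\mathsf W(f,s_-)$ and $\mathsf W(-f,s_-)$ has maximal error probability at least $\mathbb P(Z>1)>0.15$. By (13), every estimator of $V^*(x)$ errs by at least $\omega_n(x)/2$ with worst-case probability at least $0.15-n^{-c}$.

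**The condition on the kernel:** Theorem 1 can fail for a kernel that is merely bounded. Take $\mathcal X=\{1,2,\dots\}$, $\nu(j)=2^{-j}$ and $\mathcal K(x,x')=\mathbb 1\{x=x'\}$. Choose $j$ with $1\le n2^{-j}<2$, and consider the MRPs of Section 4.3 with $p=0$ and $V=\pm M\mathbb 1\{x=j\}$. State $j$ is unobserved with probability at least $e^{-2}-o(1)$, and on that event the two MRPs generate the same data. In white noise of level $s_+$, by contrast, they can be distinguished with error probability at most $\mathbb P(Z>M/(2\sigma H))$, which is small for large fixed $M$.

## 4 Proofs

We prove Theorem 2 first, and then Theorems 1 and 3. We use three standard facts.

First, the matrix Bernstein inequality [19] concerns independent centered $d\times d$ matrices $S_i$ with $\|S_i\|\le b$. If $\sum_i\mathbb ES_iS_i^\top$ and $\sum_i\mathbb ES_i^\top S_i$ both have norm at most $v$, then

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$

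Second, if $S\succeq u^2I$ and $\Delta\succeq0$, then Pinsker's inequality gives

$$d_{\rm TV}\big(N(\theta+b,S+\Delta),\ N(\theta,S)\big)\le|b|/u+\|\Delta\|_F/u^2.\tag{14}$$

Third, let $t_0:=\lceil t_{\rm mix}(1+3\log n)\rceil$. Any collection of at most $n$ path segments separated by $t_0$ steps is within total variation distance $n^{-2}$ of independent stationary segments. This follows from (2) and the Markov property, by decoupling one gap at a time.

### 4.1 Proof of Theorem 2

By rescaling the responses, we may assume that $B=1$. Constants may depend on $(\delta,K)$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-r})$ for every fixed $r$, uniformly under the assumptions of the theorem. Set

$$\eta:=n^{-\delta/8},\qquad\rho:=\eta^3,\qquad m:=\lceil\eta n\rceil,\qquad s_*:=\frac{\tau}{\eta\sqrt n}.$$

The sample size condition reads $\tau L\le\eta^4\sqrt n$, so that

$$\frac{\tau L\log n}{\sqrt m}\le\eta^{7/2}\log n=o(\rho).\tag{15}$$

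A *batch* is a set of $m$ observations not used before. The procedure uses a constant number of batches, which leaves $n_1\ge(1-C\eta)n$ observations for one main step.

#### 4.1.1 The building blocks

Our first tool turns a sample into a Gaussian observation of its mean. The parameters in its statement are generic.

**Lemma 1.** *Let $\eta\in(0,1)$ and $\Lambda,\ell\ge1$, and suppose that $m\ge C\Lambda\ell^4/\eta^4$ for a universal constant $C$. There is a randomized map $\mathcal G:(\mathbb R^d)^m\to\mathbb R^d$ such that, for any i.i.d. vectors with $|\xi_i|^2\le\Lambda$ and $\mathbb E\xi_i\xi_i^\top\preceq I$,*

$$d_{\rm TV}\Big(\mathrm{Law}\big(\mathcal G(\xi_1,\dots,\xi_m)\big),\ N\big(\mathbb E\xi_1,\tfrac{1+\eta}mI\big)\Big)\le C(m+d)e^{-\ell}.$$

See Appendix A for the proof. We always take $\ell=\log^2n$, which makes the error negligible.

**A preconditioner:** Let $(\widehat A,\widehat b)$ be the averages over one batch. Define

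$$G:=\widehat A^{-1},\qquad\theta_0:=G\widehat b,\qquad E:=I-GA,\qquad F:=E/\rho.$$

By (9) and Jensen's inequality, we have $\|A_i\|\le L^2$, and both $\mathbb EA_iA_i^\top$ and $\mathbb EA_i^\top A_i$ are at most $L^2I$. By matrix Bernstein, $\|\widehat A-A\|\le CL\log n/\sqrt m$ except with negligible probability. Note that $E=G(\widehat A-A)$, and that $\theta_0-\theta^*$ is $G$ times an average of vectors $\zeta_i$ of norm at most $L$. Thus (15) gives

$$\|G\|\le2\tau,\qquad\|F\|\le1,\qquad|\theta_0-\theta^*|\le\sqrt n.\tag{16}$$

From now on, we condition on this batch and assume (16). The matrix $G$ is known to the procedure, whereas $E$ and $F$ are not.

**Emulated queries:** A random vector has *size $s$* if it is Gaussian, possibly degenerate, with mean of norm at most $s$ and covariance at most $s^2I$. A *query* is a random vector available to the procedure and independent of the unused data. A response can be *emulated* if some randomized function of the query and fresh data has the same conditional law given the query, up to negligible expected total variation distance.

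**Lemma 2.** *Let $s>0$ be known. Each of the following can be emulated with one batch.*

*(a) The responses $Fv+sZ$ and $F^\top v+sZ$, for a query $v$ of size $s$.*

*(b) The response $\theta^*+E(q-\theta^*)+\rho sZ$, for a query $q$ such that $q-\theta^*$ has size $s$, provided that $\rho s\ge s_*$.*

**Lemma 3.** *Let $q$ be a query such that $q-\theta^*$ has size $2s_*$.*

*(a) From $q$ and one batch, one can compute a matrix $\Omega_1$ such that, except with negligible probability,*

$$\Omega^*+\eta\tau^2I\preceq\Omega_1\preceq\Omega^*+3\eta\tau^2I.\tag{17}$$

*(b) Given a fixed $\Omega_1$ satisfying (17), one can use $n_1$ fresh observations to emulate*

$$\theta^*+E(q-\theta^*)+\sqrt{(1+\eta)/n_1}\ \Omega_1^{1/2}Z.$$

See Appendix B for both proofs.

**Cancellation:** A *word* is a finite product of factors $F$ and $F^\top$, and the empty word is $I$. A *positive form* with $p$ terms is an expression $Q(F)=\sum_{i=1}^pc_iW_iW_i^\top$, where the $W_i$ are specified words and the $c_i>0$ are specified numbers. The next lemma produces noise whose covariance contains such a form with a negative sign.

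**Lemma 4.** *For every positive form $Q$ with $p$ terms, there is a positive form $Q'$, depending only on $Q$, with the following property. For any $u>0$ and $\alpha\in(0,1]$, exact responses of the type in Lemma 2(a) can be used to produce a centered Gaussian vector, independent of the past, with covariance*

$$u^2\big\{pI-\alpha Q(F)+\alpha^2Q'(F)\big\}.$$

*The number of queries depends only on $Q$.*

*Proof.* By adding independent vectors, it suffices to treat one term $c_1S$, where $S=WW^\top$. Write $S=F_r\cdots F_1$ with each $F_j\in\{F,F^\top\}$. Draw $v_0=uZ_0$, and query successively

$$v_j=F_jv_{j-1}+2^{j-1}uZ_j,\qquad j=1,\dots,r.$$

Since $\|F\|\le1$, induction shows that $v_j$ has size $2^ju$, so these queries are allowed. With the words $U_j:=F_r\cdots F_{j+1}$, we have

$$v_r=uSZ_0+u\sum_{j=1}^r2^{j-1}U_jZ_j.$$

Return $v_0-\frac{\alpha c_1}2v_r$. Since $S$ is symmetric, its covariance is

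$$u^2\Big\{I-\alpha c_1S+\alpha^2\,\frac{c_1^2}4\Big(SS^\top+\sum_{j=1}^r4^{j-1}U_jU_j^\top\Big)\Big\}.$$

The coefficient of $\alpha^2$ is a positive form. ∎

#### 4.1.2 Putting together the pieces

The procedure makes a constant number of queries. We replace the emulated responses by exact ones, in order from first to last. At each replacement, the query is generated by exact earlier responses, so it has the Gaussian law computed below. All later steps use fresh data. The total change in total variation is therefore negligible, and we may analyze the procedure with exact responses.

**Step 1: Removing the bias.** Choose a constant $J$ such that $(2\rho)^J\le n^{-K-3}$, and let $s_j:=2s_*(2\rho)^{j-J}$. By (16), the vector $\theta_0-\theta^*$ has size $s_0$. For $j=0,\dots,J-1$, use Lemma 2(b) to generate

$$\theta_{j+1}=\theta^*+E(\theta_j-\theta^*)+\rho s_jZ_j.$$

These queries are allowed, because $\rho s_j=s_{j+1}/2\ge s_*$ and, by induction, $\theta_j-\theta^*$ has size $s_j$. Thus $\theta_J-\theta^*$ has size $2s_*$. Unrolling the recursion shows that it has mean $E^J(\theta_0-\theta^*)$ and covariance

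$$s_*^2\sum_{j=0}^{J-1}4^{-j}F^j(F^j)^\top.$$

**Step 2: The main update.** Run Step 1 twice, on separate batches. Use the first run to compute $\Omega_1$ by Lemma 3(a), and condition on a value of $\Omega_1$ satisfying (17). Use the second run as the query in Lemma 3(b).

Let $u:=\eta\tau/\sqrt n$, so that $\rho s_*=\eta u$. The response is Gaussian with mean $\theta^*+E^{J+1}(\theta_0-\theta^*)$ and covariance

$$\frac{1+\eta}{n_1}\Omega_1+u^2\alpha_0Q_0(F),\qquad\text{where}\quad\alpha_0:=\eta^2,\quad Q_0(F):=\sum_{j=1}^J4^{1-j}F^j(F^j)^\top.$$

Only the second term is unknown.

**Step 3: Removing the unknown covariance.** Define $Q_{i+1}:=Q_i'$ by Lemma 4, and set $\alpha_{i+1}:=\alpha_i^2$. Let $p_i$ be the number of terms of $Q_i$. In round $i=0,1,\dots$, add to the estimate the vector that Lemma 4 produces for $(Q_i,\alpha_i,u)$. This replaces the term $u^2\alpha_iQ_i(F)$ in the covariance by

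$$u^2p_iI+u^2\alpha_{i+1}Q_{i+1}(F).$$

After a constant number $r$ of rounds, we have $\alpha_r\le n^{-K-2}$. The forms $Q_0,\dots,Q_r$ depend only on $(\delta,K)$. Hence the number of batches is constant, and $\|Q_r(F)\|\le C$.

Let $\widetilde\theta$ be the final vector, and define the known matrix

$$\widehat\Omega:=(1+\eta)\frac n{n_1}\Omega_1+(p_0+\dots+p_{r-1})\,\eta^2\tau^2I.$$

Then $\widetilde\theta$ is Gaussian with covariance $\widehat\Omega/n+u^2\alpha_rQ_r(F)$, and its mean is within $n^{-K-5/2}$ of $\theta^*$. We have $\widehat\Omega/n\succeq u^2I$ and $u\ge1/n$. By (14), its law is within

$$n^{-K-3/2}+C\sqrt d\,n^{-K-2}=o(n^{-K})$$

of $N(\theta^*,\widehat\Omega/n)$. Since $\widehat\Omega$ is a function of the variables on which we conditioned, this proves (10a). The bound (10b) follows from (17), together with $\|\Omega^*\|\le\tau^2$ and $n/n_1\le1+C\eta$. ∎

### 4.2 Proof of Theorem 1

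Let $a:=(1-\beta)/2=200c$. All asymptotic statements in this section and the next are uniform under (6).

**Truncation.** Let $d$ be the number of eigenvalues with $\lambda_j\ge n^{-1-a}$, and write $\phi:=(\phi_1,\dots,\phi_d)^\top$. Decompose $V^*=v^\top\phi+h$, where $v$ holds the first $d$ coefficients. Since $(1+a)\beta\le1-a$, condition (3) and the Cauchy–Schwarz inequality give

$$|\phi(x)|^2\le\kappa^2n^{1-a},\qquad\|h\|_\nu\le Mn^{-(1+a)/2},\qquad\|h\|_\infty\le M\kappa n^{-a}.\tag{18}$$

**The projected fixed point.** Define

$$\Sigma:=\mathbb E\,\phi(X)\phi(X)^\top,\qquad A_0:=\mathbb E\,\phi(X)\big(\phi(X)-\gamma\phi(X')\big)^\top.$$

By (5), we have $I\preceq\Sigma\preceq DI$, and hence $d\le\operatorname{tr}\Sigma\le\kappa^2n^{1-a}$. Stationarity gives the standard inequality $f^\top A_0f\ge(1-\gamma)f^\top\Sigma f$ for all $f\in\mathbb R^d$ (see [7, 20]). For a unit vector $g$ and $f=A_0^{-\top}g$, it yields

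$$(1-\gamma)f^\top\Sigma f\le f^\top g\le(f^\top\Sigma f)^{1/2}.$$

Consequently,

$$A_0^{-1}\Sigma A_0^{-\top}\preceq H^2I\qquad\text{and}\qquad\|A_0^{-1}\|\le H.\tag{19}$$

Let $\theta^*:=A_0^{-1}\mathbb E[\phi(X)R]$. By (1), we have $\theta^*-v=A_0^{-1}\mathbb E[\phi(X)(h(X)-\gamma h(X'))]$. Thus (18) and (19) give

$$|\theta^*-v|\le2H\|h\|_\mu\le2H\sqrt D\,Mn^{-(1+a)/2}.\tag{20}$$

The residual $e:=R+\gamma\phi(X')^\top\theta^*-\phi(X)^\top\theta^*$ therefore satisfies

$$|e-\varepsilon|\le2\|h\|_\infty+2\kappa n^{(1-a)/2}|\theta^*-v|\le6\sigma n^{4c-a}.\tag{21}$$

In particular, $|e|\le2B$.

**Applying Theorem 2.** In the i.i.d. model, set $k=1$ and $N=n$. In the path model, set $k=\lceil n^{3c}\rceil$, and retain $N=\lfloor n/(k+t_0)\rfloor$ segments of $k$ transitions separated by $t_0$ steps. At a cost of $n^{-2}$ in total variation, we treat the segments as independent. In both models,

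$$Nk=n\big(1-o(n^{-c})\big)\qquad\text{and}\qquad N\ge n^{1-3c}/3.$$

Each segment gives one observation of the form (8), with

$$z=\frac{\phi(X)}{\sqrt D},\qquad w=\frac{\phi(X)-\gamma\phi(X')}{2\sqrt D},\qquad y=\frac R{2\sqrt D}.$$

The solution of the resulting equation is $\theta^*$. The conditions (9) hold with $L=n^{c+(1-a)/2}$, and we may take $\tau=2DH$. With $\delta=a/2$, we have $\tau^2L^2\le4n^{1-a+6c}\le N^{1-\delta}$ and $d,k\le N$. Theorem 2 therefore applies with sample size $N$ and $K=1$.

To bound $\Omega^*$, again let $f=A_0^{-\top}g$ for a unit vector $g$. Within a segment, the residuals $\varepsilon_j$ are martingale differences. By (19) and (21),

$$(g^\top\Omega^*g)^{1/2}=\Big\|\frac1k\sum_{j=1}^kf^\top\phi(X_j)\,e_j\Big\|_{L^2}\le H\Big(\frac\sigma{\sqrt k}+6\sigma n^{4c-a}\Big).$$

On the event (10b), it follows that

$$\frac{\|\widehat\Omega\|}N\le\frac{\sigma^2H^2}{Nk}\Big\{\big(1+6\sqrt k\,n^{4c-a}\big)^2+Ck\,n^{4c}N^{-a/16}\Big\}.$$

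Since $k\le2n^{3c}$ and $a=200c$, the term in braces is $1+o(n^{-c})$. Hence $\widehat\Omega/N\preceq s_+^2I$.

**The output.** Form the first $d$ coordinates of $Y$ by adding independent $N(0,s_+^2I-\widehat\Omega/N)$ noise to $\widetilde\theta$, with an arbitrary output if this matrix is not positive semidefinite. Set $Y_j=s_+Z_j$ for $j>d$.

By Theorem 2, the law of $Y$ is within $2/N+n^{-2}$ of $\mathsf W(\phi^\top\theta^*,s_+)$. By (18) and (20), the distance from this law to $\mathsf W(V^*,s_+)$ is at most

$$\frac{|\theta^*-v|+\|h\|_\nu}{s_+}\le3n^{2c-a/2}.$$

The sum of these errors is at most $n^{-c}$. ∎

### 4.3 Proof of Theorem 3

**Construction.** Under $\mathscr I_V$, the chain stays at its current state with probability $1-p$, and otherwise draws a new state from $\nu$. The reward is

$$R=V(X)-\gamma V(X')+\varepsilon,$$

where $\varepsilon$ is an independent $N(0,\sigma^2)$ variable clipped to $[-B,B]$. The measure $\nu$ is stationary, and (2) holds in the path model. The discounted sum of rewards telescopes, so the value function is $V$ and the residual is $\varepsilon$. Thus $\mathscr I_V\in\mathfrak M$.

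The law of the states does not depend on $V$. Given the states, the rewards nearly follow a Gaussian linear model, which we compare with white noise in the standard way (cf. [17]).

**The design matrix.** Write $V=v^\top\phi+h$ as in (18). Let $\Psi$ be the matrix whose rows are the vectors $\psi_i:=\phi(X_i)-\gamma\phi(X_i')$. Then

$$|\psi_i|^2\le4n^{1-a+2c},\qquad\mathbb E\psi_i\psi_i^\top\preceq\Lambda_0I,\qquad\text{where}\quad\Lambda_0:=(1-\gamma)^2+4p\ge n^{-2c}.$$

In the path model, split the indices into residue classes modulo $t_0+1$. In the i.i.d. model, use a single class. Each class has $N'\ge n^{1-2c}$ members and is within $n^{-2}$ of an i.i.d. sample. By matrix Bernstein, the sum of $\psi_i\psi_i^\top$ over a class is at most $(1+n^{-c})N'\Lambda_0I$, except with probability $2d\exp(-n^{a-8c}/C)+n^{-2}$. Summing over classes, we find that with probability $1-O(1/n)$,

$$s_-^2\|\Psi\|^2\le s_-^2\,n(1+n^{-c})\Lambda_0=\sigma^2.\tag{22}$$

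**The map.** Given $Y\sim\mathsf W(V,s_-)$, simulate the states independently of $Y$. If (22) holds, output the reward vector

$$\Psi(Y_1,\dots,Y_d)^\top+\big(\sigma^2I-s_-^2\Psi\Psi^\top\big)^{1/2}Z,$$

and otherwise output zero. Given states satisfying (22), this vector has law $N(\Psi v,\sigma^2I)$.

The true rewards differ in two ways. First, their means include the terms $h(X_i)-\gamma h(X_i')$. By (14) and (18), this costs at most $2\sqrt n\|h\|_\nu/\sigma\le2n^{c-a/2}$ in expected total variation. Second, their noise is clipped, which costs at most $n\,\mathbb P(|Z|>\log n)$. The total error is at most $n^{-c}$. ∎

## 5 Discussion

We have shown that kernel-based policy evaluation with unrestricted dynamics lies between two white noise models whose noise levels are asymptotically equal to $\sigma H/\sqrt n$. This identifies its first-order minimax theory with that of the white noise model, for all bounded losses and all subsets of an RKHS ball.

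The results have several limitations.

- The comparison allows a factor $1+o(1)$ in the noise level. We do not claim that the Le Cam distance vanishes at exactly equal levels.
- The parameter $\sigma^2$ bounds the conditional variance at every state, whereas [7] uses the average variance for its $L^2$-bounds.
- The least favorable MRPs have noisy rewards and mix slowly. Smaller families can be easier, and Theorem 2 retains the covariance information needed to study them.
- Theorem 1 requires $V^*\in\mathbb H$. The misspecified case is covered only in finite dimension, by Theorem 2.
- The constants grow quickly as $\beta\to1$, so the reduction is not meant for practical use.

It would be interesting to know whether a simple temporal difference method attains the exact constants of Corollary 2.

## Appendix A. Proof of Lemma 1

We may assume that $me^{-\ell}\le1$, since otherwise the bound is trivial. The map multiplies each sample by a random scalar, and removes a corresponding amount of variance from an added Gaussian vector.

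### A.1 A nearly positive signed measure

Let $S:=C_0\ell^{3/2}/\eta$ for a large universal constant $C_0$. We construct a signed measure $\Pi$ on pairs $(g,s)\in\mathbb R\times\{1,S\}$ such that

$$\int e^{igt+s^2t^2/2}\,d\Pi=1+it\quad\text{for all }t\in\mathbb R,\tag{23a}$$

$$\text{the negative part of }\Pi\text{ has mass at most }5e^{-\ell},\qquad\int s^2\,d|\Pi|\le1+\frac\eta{10}.\tag{23b}$$

Let $f_0$ and $f_1$ be the densities of $N(0,S^2)$ and $N(1,S^2-1)$. For a number $p\in(0,1)$, give $\Pi$ an atom of mass $1-p$ at $(1,1)$. On the line $s=S$, give it the density

$$f(g):=f_0(g)\,(1+g/S^2)-(1-p)f_1(g).$$

A direct calculation gives

$$e^{S^2t^2/2}\int e^{igt}f(g)\,dg=1+it-(1-p)e^{it+t^2/2}.$$

This proves (23a), and also shows that $\int f=p$.

Put $x=1/S$ and $z_0=\sqrt{8\ell}$, so that $z_0x\le1/2$. For $g=Sz$ with $|z|\le z_0$,

$$\log\frac{f_1(g)}{f_0(g)}=-\frac12\log(1-x^2)+\frac{2zx-x^2-z^2x^2}{2(1-x^2)}=zx-\frac{z^2x^2}2+O(z_0^3x^3).$$

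The function $\log(1+g/S^2)=\log(1+zx)$ has the same expansion. The two logarithms thus differ by at most $p:=C_1(z_0/S)^3$, for a universal constant $C_1$. Since $1-p\le e^{-p}$, we have $f\ge0$ on $\{|g|\le z_0S\}$.

Outside this interval, Gaussian tail bounds give $\int|f|\le5e^{-z_0^2/8}=5e^{-\ell}$. It follows that

$$\int s^2\,d|\Pi|\le1+S^2\big(p+10e^{-\ell}\big)\le1+\frac{C_1z_0^3}S+\frac{10S^2}m\le1+\frac\eta{10},$$

provided that first $C_0$ and then the constant in the lemma are large enough. This proves (23b).

### A.2 The map

Let $m':=m/(1+\eta/5)$ and $\varsigma^2:=(1+\eta)/m$. Draw i.i.d. pairs $(g_j,s_j)$ from $|\Pi|/\|\Pi\|$, where $\|\Pi\|\in[1,1+10e^{-\ell}]$ is the total mass of $|\Pi|$. Let $(N_t)_{t\in[0,1]}$ be an independent Poisson process of rate $m'$. Define

$$y_r:=\frac1{m'}\sum_{j\le r}g_j\xi_j,\qquad\Gamma_r:=\varsigma^2I-\frac1{m'^2}\sum_{j\le r}s_j^2\xi_j\xi_j^\top.$$

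If $N_1\le m$ and $\Gamma_{N_1}\succeq0$, the map returns a draw from $N(y_{N_1},\Gamma_{N_1})$. Otherwise it returns zero.

### A.3 Analysis

Extend the sample to an infinite i.i.d. sequence, and write $\theta=\mathbb E\xi_1$ and $b:=S^2\Lambda/m'^2$. Let $T$ be the first time at which $\lambda_{\min}(\Gamma_{N_t})<b$, or $T=1$ if there is no such time. We have $\varsigma^2\ge b$, and each jump lowers the smallest eigenvalue by at most $b$. Hence $\Gamma_{N_T}\succeq0$ always.

**The process rarely stops early.** A Poisson tail bound gives $\mathbb P(N_1>m)\le e^{-\ell}$. The matrices $s_j^2\xi_j\xi_j^\top$ have norm at most $S^2\Lambda$, and by (23b) their mean is at most $(1+\eta/10)I$. By matrix Bernstein,

$$\sum_{j\le m}s_j^2\xi_j\xi_j^\top\preceq(1+\eta/5)\,mI,$$

except with probability $2d\exp\{-\eta^2m/(CS^2\Lambda)\}\le2de^{-\ell}$. Moreover,

$$\varsigma^2m'^2-(1+\eta/5)m\ \ge\ \eta m/6\ \ge\ S^2\Lambda.$$

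Thus $N_1\le m$ and $T=1$, except with probability $(2d+1)e^{-\ell}$. The law of the output is within this distance of the mixture

$$\mathbb Q:=\mathbb E\Big[N\big(y_{N_T}+(1-T)\theta,\ \Gamma_{N_T}\big)\Big].$$

**An exact identity.** Let $\omega_j:=\pm\|\Pi\|$, with the sign of $\Pi$ at $(g_j,s_j)$. Fix $x\in\mathbb R^d$, and put

$$D_j:=\omega_j\exp\Big\{\frac{ig_j\,x^\top\xi_j}{m'}+\frac{s_j^2(x^\top\xi_j)^2}{2m'^2}\Big\}.$$

These variables are i.i.d. and bounded. By (23a), we have $\mathbb ED_j=1+ix^\top\theta/m'$, and therefore $\mathbb E\prod_{j\le N_t}D_j=e^{itx^\top\theta}$. By independence of increments,

$$U_t:=e^{-itx^\top\theta}\prod_{j\le N_t}D_j$$

is a right-continuous martingale. Optional stopping at the bounded time $T$ gives $\mathbb EU_T=1$.

Multiply this equation by $\exp(ix^\top\theta-\varsigma^2|x|^2/2)$, and write $\bar\omega:=\prod_{j\le N_T}\omega_j$. Since $x$ is arbitrary, uniqueness of Fourier transforms of finite signed measures gives

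$$N(\theta,\varsigma^2I)=\mathbb E\Big[\bar\omega\cdot N\big(y_{N_T}+(1-T)\theta,\ \Gamma_{N_T}\big)\Big].$$

Consequently,

$$d_{\rm TV}\big(\mathbb Q,N(\theta,\varsigma^2I)\big)\le\mathbb E|\bar\omega-1|\le\mathbb E\|\Pi\|^{N_1}-1+2\,\mathbb P\big(\omega_j<0\text{ for some }j\le N_1\big).$$

By (23b), the right-hand side is at most $\exp(10me^{-\ell})-1+10me^{-\ell}\le Cme^{-\ell}$. ∎

## Appendix B. Technical results for Theorem 2

### B.1 A truncation argument

Let $v$ have size $s$ and be independent of the observation $(A_i,b_i)$. Set $t:=2Ls\log n$. Let $\mathcal E_i$ be the event that $|w_{ij}^\top v|\le t$ and $|z_{ij}^\top v|\le t$ for all $j\le k$.

Conditioning on the observation and using a Gaussian tail bound gives $\mathbb P(\mathcal E_i^c)\le4k\exp(-\frac12\log^2n)$. By Markov's inequality, outside a set of values of $v$ of negligible probability, $\mathbb P(\mathcal E_i^c\mid v)$ is negligible and $|v|\le ns$. Fix such a value of $v$. By (9) and Jensen's inequality,

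$$|A_iv|\,\mathbb 1_{\mathcal E_i}\le Lt,\qquad\mathbb E\big[(A_iv)(A_iv)^\top\mathbb 1_{\mathcal E_i}\big]\preceq t^2I.\tag{24}$$

The same bounds hold with $A_i^\top$ in place of $A_i$. Similarly, $|\zeta_i|\le L$ and $\mathbb E\zeta_i\zeta_i^\top\preceq I$.

Below, we run the map of Lemma 1 on vectors $\xi_i$, but check its hypotheses for $\xi_i\mathbb 1_{\mathcal E_i}$. The two inputs agree except with negligible probability. Their means differ by at most $\sup|\xi_i|\cdot\mathbb P(\mathcal E_i^c\mid v)$. In each application, $\sup|\xi_i|$ is at most a fixed power of $n$ times the smallest standard deviation of the target Gaussian. By (14), the shift in mean is also negligible in total variation.

### B.2 Proof of Lemma 2

For part (a), take $\xi_i:=GA_iv$, which has mean $v-Ev$. By (16) and (24), the truncated vectors $\xi_i/(2\tau t)$ satisfy the hypotheses of Lemma 1 with $\Lambda=L^2$. We apply that lemma with $1/2$ in place of $\eta$. Its sample size condition holds because $m\ge L^2\eta^{-7}$.

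We obtain a Gaussian vector with mean $v-Ev$ and isotropic noise of standard deviation $O(\tau t/\sqrt m)$, which is $o(\rho s)$ by (15). Add independent noise to raise the standard deviation to exactly $\rho s$. Subtracting the result from $v$ and dividing by $\rho$ gives $Fv+sZ$.

For the transpose, take $\xi_i:=A_i^\top(G^\top v)$, which has mean $v-E^\top v$. The vector $G^\top v$ has size $2\tau s$, so applying Section B.1 to it gives the same bounds.

For part (b), let $v=q-\theta^*$ and take

$$\xi_i:=G(b_i-A_iq)=G\zeta_i-GA_iv.\tag{25}$$

This vector is computable from the data and has mean $-(I-E)v$. The preceding bounds hold with $1+t$ in place of $t$. Lemma 1 therefore gives noise of standard deviation

$$O(\tau/\sqrt m)+o(\rho s)=O(\sqrt\eta\,s_*)+o(\rho s)=o(\rho s).$$

Raise it to $\rho s$ and add $q$. ∎

### B.3 Proof of Lemma 3

Use the vectors (25) with $s=2s_*$, and write $\bar\xi_i:=\xi_i\mathbb 1_{\mathcal E_i}$. Now $t=4Ls_*\log n\le4\eta^3\log n=o(\eta)$, so that $|\bar\xi_i|\le4\tau L$. For any unit vector $x$, conditionally on $q$,

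$$\big\|x^\top\bar\xi_i-x^\top G\zeta_i\big\|_{L^2}\le2\tau t+2\tau L\,\mathbb P(\mathcal E_i^c\mid q)^{1/2}=o(\eta)\,\tau.$$

Since $G=(I-E)A^{-1}$, the second moment matrix of $G\zeta_i$ is $(I-E)\Omega^*(I-E)^\top$. Using $\|E\|\le\rho$ and $\|\Omega^*\|\le\tau^2$, we conclude that

$$\big\|\mathbb E[\bar\xi_i\bar\xi_i^\top\mid q]-\Omega^*\big\|=o(\eta)\,\tau^2.\tag{26}$$

For part (a), set

$$\Omega_1:=\frac1m\sum_{i=1}^m\xi_i\xi_i^\top+2\eta\tau^2I.$$

Except with negligible probability, $\xi_i=\bar\xi_i$ for all $i$, and by matrix Bernstein the average is within $C\tau^2L\log n/\sqrt m=o(\eta)\tau^2$ of $\mathbb E[\bar\xi_i\bar\xi_i^\top\mid q]$. Together with (26), this gives (17).

For part (b), the bounds (17) and (26) show that the vectors $\Omega_1^{-1/2}\bar\xi_i$ have second moment matrix at most $I$ and squared norm at most $\Lambda=16L^2/\eta$. Lemma 1 requires $n_1\ge CL^2\eta^{-5}\log^8n$, which holds because $L^2\le\eta^8n$. Multiplying its output by $\Omega_1^{1/2}$ and adding $q$ gives the stated response. ∎

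## References

1. S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.
2. L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 24, 1996.
3. Z.-J. Cai, J.-C. Yang and Z.-S. Zhang. Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022, 2026.
4. X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169, 2022.
5. D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99, 1994.
6. Y. Duan and M. J. Wainwright. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
7. Y. Duan, M. Wang and M. J. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002, 2021.
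8. A.-m. Farahmand, M. Ghavamzadeh, C. Szepesvári and S. Mannor. Regularized policy iteration with nonparametric function spaces. *J. Mach. Learn. Res.*, 17, 2016.
9. E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.
10. I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.*, 11, 2002.
11. M. Jirak, A. Meister and A. Rohde. Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274, 2026.
12. V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, 50, 2022.
13. A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 38, 1993.
14. L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
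15. M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
16. M. S. Pinsker. Optimal filtration of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.
17. M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 36, 2008.
18. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
20. J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.
21. A. B. Tsybakov. Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Probl. Inf. Transm.*, 33, 1997.
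22. W. Wu, G. Li, Y. Wei and A. Rinaldo. Statistical inference for policy evaluation with temporal difference learning. arXiv:2410.16106, 2024.
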